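# Relax-and-Cut with Few Cuts

Claude

*Autonomous unpublished manuscript*

### A Sharp Threshold for the Subgradient Method

**Abstract.** The subgradient version of Relax-and-Cut dualizes a few inequalities violated by the current Lagrangian solution, and discards those whose multipliers stay at zero. We determine how many inequalities it needs, for affine problems over a finite set. Suppose that at most $b$ cuts enter per iteration, and that at most $r$ idle cuts are kept beyond a fixed grace period. With vanishing nonsummable stepsizes the multipliers converge for every separation oracle, possibly to a nonoptimal point. For regular vanishing stepsizes and randomly drawn cuts, the limit is almost surely optimal if $b+r>h$, where $h$ is the largest dimension of an optimal face in a family of linear relaxations. For generic costs $h=0$, so one random cut suffices. When $b+r>h$ and the regular stepsizes are small, with high probability the randomized method stays forever within a multiple of the initial stepsize of the steepest descent curve of the full dual. The threshold is sharp. For all $b$, $r$ and grace periods, there are a 0-1 problem with $h=b+r$ and a starting point from which, with small regular stepsizes, no oracle ever improves the bound.

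## 1. Introduction

We study the problem

$$\max\{C(p):\ p\in Q,\ \ g_j(p)\le 0\ \text{ for } j\in L:=\{1,\dots,n\}\},\tag{1}$$

where $Q\subset\mathbb R^d$ is finite and the functions $C$ and $g_j$ are affine. Linear optimization over $Q$ is supposed to be easy, while the inequalities, or *cuts*, are too many to be listed. We assume throughout that some point of $\operatorname{conv}Q$ satisfies all of them. The Lagrangian dual of (1) is

$$f^*:=\min_{x\ge0}f(x),\qquad f(x):=\max_{p\in Q}f_p(x),\qquad f_p(x):=C(p)-\langle g(p),x\rangle .\tag{2}$$

Relax-and-Cut methods [Luc92, EGM94] work with a small, changing set of cuts. An iteration of the subgradient version [Luc92, Luc05] finds a maximizer $p$ in (2) and dualizes some cuts violated by $p$. It then makes a subgradient step and discards cuts whose multipliers have stayed at zero. Separation is needed only at points of $Q$, such as 1-trees, where it is often much easier than at fractional points [RG06]. A cut found in this way, however, need not improve the bound [Gui98].

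Belloni and Sagastizábal [BS04, BS09] proved convergence after replacing the subgradient step by a bundle step; see also [Hel04]. Their method separates the active primal points of the bundle, or a convex combination of them, and removes cuts only at serious steps. In [BS04] the subgradient version serves as a benchmark, and its lack of descent is named as the obstacle to a proof. Emiel and Sagastizábal [ES08] later obtained primal-dual convergence for an adapted subgradient method.

The Separation Oracle of [BS04] is only required to find *one* violated cut outside the current set. This is reasonable for a bundle method, where cuts accumulate during null steps. A subgradient method has no null steps. We therefore ask: *how many cuts at a time does the plain subgradient version need in order to reach $f^*$?* We know of no earlier work on this question.

Let at most $b$ cuts enter per iteration. Let a cut be kept for $a$ iterations after its multiplier vanishes, and let $r$ further idle cuts be held in reserve. The answer depends on a measure $h$ of dual degeneracy, defined in Section 2. It satisfies $h\le d-1$ for nonconstant $C$, and $h=0$ for generic $C$. Under the stepsize condition (6), we prove the following.

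- With vanishing stepsizes, the multipliers converge for every oracle, exact or heuristic. The limit gives the exact bound of the cuts in its support (Theorem 8).
- If, in addition, cuts are drawn at random and $b+r\ge h+1$, the limit solves (2) almost surely (Theorem 9).
- For random cuts, $b+r\ge h+1$ and small stepsizes, with high probability the method follows the same curve as if all $n$ cuts were dualized. The error is at most proportional to the initial stepsize, uniformly in time (Theorem 12).
- If $b+r=h$, it can happen that every oracle fails, however large the fixed grace period $a$ is (Theorem 13).

The main tool is Lemma 6, which supplies the missing descent property up to an error of the order of one stepsize. It is related to the perceptron cycling theorem [BL70] and to the diameter bound of Lai and Song [LS25], neither of which allows violated cuts to be ignored. When no cut is ignored, estimates like Theorem 12 are due to Sharifnassab, Tsitsiklis and Golestani [STG20a, STG20b]. We borrow their idea of splitting the limiting curve into boundedly many simpler pieces. Their bounds involve the partial sums of the perturbations, which need not be small here. The use of the dimension to bound the number of relevant constraints is familiar from random sampling in linear programming [Cla95].

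Section 2 defines $h$, and Section 3 states the algorithm. The descent property is proved in Section 4. Sections 5 and 6 contain the convergence analysis, Section 7 the counterexamples, and Section 8 some final comments.

We write $|\cdot|$ for the Euclidean norm and for cardinality, $e_j$ for unit vectors, $x_J$ for subvectors, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. The set of maximizers in (2) is $Q(x)$, and $G:=\max\{1,\max_{p\in Q}|g(p)|\}$.

## 2. Relaxations and degeneracy

For $J\subseteq L$ and $\beta\in\mathbb R^J$, consider the linear program

$$LP(J,\beta):\qquad\max\{C(p):\ p\in\operatorname{conv}Q,\ \ g_J(p)\le\beta\}.\tag{3}$$

Let $\operatorname{val}(J)$ be its value for $\beta=0$. By linear programming duality, $\operatorname{val}(L)=f^*$. The *degeneracy* $h$ of (1) is the largest dimension of the solution set of a feasible program (3).

*Remark 1.* If $C$ is not constant, then $h\le d-1$. If $h>0$, some solution set has an edge, and this edge is orthogonal to $\nabla C$. Its direction is one of finitely many lines determined by the faces of $\operatorname{conv}Q$ and the vectors $\nabla g_j$. Hence $h=0$ whenever $\nabla C$ lies outside a finite union of hyperplanes.

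The next result shows that $h+1$ cuts suffice to exclude a set of relaxed solutions.

**Lemma 2.** *Let $y\ge0$ and $\emptyset\ne P\subseteq Q(y)$. Let $Z\subseteq L$ and $v\in\mathbb R^n$ satisfy $y_Z=v_Z=0$. Put $S:=L\setminus Z$ and*
$$B:=\{p\in\operatorname{conv}P:\ g_S(p)=v_S\}.$$
*Say that $H\subseteq Z$ cuts off $B$ if no $p\in B$ satisfies $g_H(p)\le0$. Then:*

*(i) Every point of $B$ solves $LP(S,v_S)$, with value $f(y)+\langle v,y\rangle$.*

*(ii) If $Z$ cuts off $B$, so does some $H\subseteq Z$ with $|H|\le h+1$.*

*(iii) If $H$ cuts off $B$, there is $u\in\mathbb R^n$ such that*
$$u_H\ge0,\qquad u_{Z\setminus H}=0,\qquad\langle u,g(p)-v\rangle\ge1\ \text{ for all }p\in P.\tag{4}$$

*Proof.* A feasible point of $LP(S,v_S)$ satisfies $C(p)\le f(y)+\langle g(p),y\rangle\le f(y)+\langle v,y\rangle$. Both inequalities are equalities on $B$, which gives (i).

In (ii), take $H=\emptyset$ if $B$ is empty. Otherwise $\dim B\le h$ by (i), and Helly's theorem applies to the convex sets $\{p\in B:g_j(p)\le0\}$, $j\in Z$.

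In (iii), the polytope $\{g(p)-v:p\in\operatorname{conv}P\}$ does not meet the closed convex cone $\{z:z_S=0,\ z_H\le0\}$. Strict separation gives $u$. □

## 3. The algorithm

**Algorithm 3 (Subgradient Relax-and-Cut).**

**Initialization.** Choose integers $b\ge1$, $r\ge0$, $a\ge0$, and a point $x^0\ge0$. Set $\hat J_0:=\{j:x^0_j>0\}$ and $k:=0$.

**Step 1. (Dual Evaluation)** Find any $p^k\in Q(x^k)$.

**Step 2. (Separation)** Obtain $I_k\subseteq\{j\notin\hat J_k:g_j(p^k)>0\}$ with $|I_k|\le b$. Set $J_k:=\hat J_k\cup I_k$.

**Step 3. (Subgradient Step)** Choose $t_k>0$. Set $x_j^{k+1}:=\max\{0,x^k_j+t_kg_j(p^k)\}$ for $j\in J_k$, and $x^{k+1}_j:=0$ otherwise.

**Step 4. (Cut Management)** Let $A_{k+1}$ consist of those $j\in J_k$ with $x_j^i>0$ for some $i\ge0$ in $[k+1-a,k+1]$. Choose a reserve $W_{k+1}\subseteq J_k\setminus A_{k+1}$ with $|W_{k+1}|\le r$. Set $\hat J_{k+1}:=A_{k+1}\cup W_{k+1}$.

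**Loop.** Increase $k$ by one and go to Step 1. □

A *selection rule* is any way of choosing $I_k$ and $W_{k+1}$. The *random rule* draws each of these sets uniformly among the admissible sets of largest size, independently of the past.

We say that cut $j$ is *overlooked* at iteration $k$ if $g_j(p^k)>0$ and $j\notin J_k$. Cuts with positive multipliers belong to $J_k$, so every cut that is not overlooked receives the usual projected subgradient update.

In the setting of Lemma 2(iii), suppose that $p^k\in P$, that $x^k_j,x^{k+1}_j>0$ for all $j\in S$, and that no member of $H$ is overlooked. Then $x_j^{k+1}-x_j^k$ equals $t_kg_j(p^k)$ on $S$ and is at least $t_kg_j(p^k)$ on $H$. By (4),

$$\langle u,\ x^{k+1}-x^k-t_kv\rangle\ge t_k.\tag{5}$$

### 3.1. Stepsizes

Put $s_k:=\sum_{i<k}t_i$. We call the stepsizes *regular* if there are $\theta\in(0,1]$ and a deterministic positive sequence $\{\tau_k\}$ such that

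$$\theta\tau_k\le t_k\le\tau_k,\qquad\{\tau_k\}\text{ is nonincreasing},\qquad\{(k+1)\tau_k\}\text{ is nondecreasing}.\tag{6}$$

This covers $t_k=\tau_0(k+1)^{-\gamma}$ for $0\le\gamma\le1$, and adaptive rules kept within a constant factor of such a sequence. Condition (6) implies $s_k\to\infty$, $\tau_{k+1}\ge\tau_k/2$, $\tau_{k+1}/\tau_k\to1$, and

$$s_{i+N}-s_i\ge N\theta\tau_i/2\qquad\text{whenever }i\ge N.\tag{7}$$

### 3.2. Fair selection of cuts

Let $\mathcal F_k$ denote the history up to and including Step 1 of iteration $k$. An *$H$-window* is a set of consecutive iterations at which no member of $H$ is overlooked.

**Definition 4.** A selection rule is *$w$-fair* if for every $N$ there are an integer $N'\ge N$ and $q>0$ with the following property. For every $k$ and every $H\subseteq L$ with $|H|\le w$, iterations $k,\dots,k+N'-1$ contain an $H$-window of length $N$ with conditional probability at least $q$, given $\mathcal F_k$.

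**Lemma 5.** *The random rule is $(b+r)$-fair.*

*Proof.* Let $|H|\le b+r$. Call an iteration favourable if both of its draws contain as many members of $H$ as possible. This has conditional probability at least $4^{-n}$.

Put $\mu_k:=\min\{r,|H\cap\hat J_k|\}$. At a favourable iteration, $\mu_{k+1}\ge\min\{r,|H\cap J_k|\}\ge\mu_k$. If such an iteration overlooks a member of $H$, then $I_k$ consists of $b$ other members of $H$. Thus $|H\cap\hat J_k|\le r-1$ and $\mu_{k+1}>\mu_k$.

Consequently, in a string of favourable iterations at most $r$ overlook a member of $H$. Take $N':=(r+1)N+r$ and $q:=4^{-nN'}$. □

## 4. An approximate descent property

Our proofs use induction on the number of pieces and sign constraints that the iterates can meet. A *configuration* is a pair $(P,Z)$ with $\emptyset\ne P\subseteq Q$ and $Z\subseteq L$. Its function is $f_P:=\max_{p\in P}f_p$, and its domain is $D_Z:=\{x\in\mathbb R^n:x_Z\ge0\}$.

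A *run* of $(P,Z)$ is a finite sequence $x^k,\dots,x^l$ in $D_Z$, with stepsizes $t_i>0$ and points $p^i\in P$ attaining $f_P(x^i)$, such that for $k\le i<l$:

- $|x_j^{i+1}-x_j^i|\le t_i|g_j(p^i)|$ for all $j$;
- $x_j^{i+1}-x^i_j=t_ig_j(p^i)$ if $j\notin Z$, or if $x_j^i$ and $x_j^{i+1}$ are both positive.

An interval $[k,l]$ of iterations of Algorithm 3 has *type* $(P,Z)$ if $p^i\in P$ and $x^i_j>0$ for all $j\notin Z$ and $k\le i\le l$. The iterates then form a run of $(P,Z)$ on which $f_P=f$. Every interval has type $(Q,L)$.

As in the $\mathcal{VU}$-decomposition of [LOS00], put

$$V:=\operatorname{span}\big(\{g(p)-g(p'):p,p'\in P\}\cup\{e_j:j\in Z\}\big),\qquad U:=V^\perp.$$

The *drift* $v:=\Pi_Ug(p)$ is the same for all $p\in P$, and $v_Z=0$. A step of a run differs from $t_ig(p^i)$ only in coordinates from $Z$. Therefore

$$\Pi_U(x^l-x^k)=(s_l-s_k)v.\tag{8}$$

The *slacks* of the configuration are $\rho_p:=(f_P-f_p)/(2G)$ for $p\in P$, and $\rho_j(x):=x_j$ for $j\in Z$. They are convex, 1-Lipschitz, and nonnegative on $D_Z$. Let $\rho$ be their maximum. For $x,y\in D_Z$, the inner product of $x-y$ with each generator of $V$ is at most $2G(\rho(x)+\rho(y))$ in absolute value. Hence, for some constant $\kappa$,

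$$|\Pi_V(x-y)|\le\kappa\,(\rho(x)+\rho(y))\qquad\text{for all }x,y\in D_Z.\tag{9}$$

If a slack $\rho_\alpha$ is positive at every point of a run, then the run is also a run of the smaller configuration obtained by deleting $\alpha$, with the same function values.

**Lemma 6.** *For each configuration there are $c,K>0$ such that, for every $\tau>0$, every run with stepsizes at most $\tau$ satisfies*
$$f_P(x^l)+c\,|x^l-x^k|\le f_P(x^k)+K\tau.\tag{10}$$

*Proof.* We use induction on $|P|+|Z|$. Let $c',K'$ be valid for all smaller configurations, with $c'=K'=1$ if there are none. Put $R_0:=2K'/c'$ and $R:=R_0+G$. Call an index $i$ *near* if $\rho(x^i)\le R\tau$.

*(a) No index in $[k,l)$ is near.* Split the run into consecutive pieces. Each piece ends at the first point at distance at least $R_0\tau$ from its starting point, or at $x^l$. Steps have length at most $G\tau$, so a piece stays within $R\tau$ of its starting point, where some slack exceeds $R\tau$. That slack is positive throughout the piece, and the induction hypothesis applies.

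On every piece except possibly the last, the error $K'\tau$ is at most $c'/2$ times the displacement. Summation and the triangle inequality give
$$f_P(x^l)+\tfrac{c'}2|x^l-x^k|\le f_P(x^k)+K'\tau.$$

*(b) Both $k$ and $l$ are near.* By (8) and (9), $x^l-x^k=Tv+z$, where $T=s_l-s_k$ and $|z|\le2\kappa R\tau$. Hence
$$f_P(x^l)-f_P(x^k)\le-\langle g(p^l),Tv+z\rangle\le-T|v|^2+G|z|.$$
Let $c'':=|v|$ if $v\ne0$, and $c'':=1$ otherwise. Then $c''|x^l-x^k|\le T|v|^2+G|z|$. So (10) holds with constants $c''$ and $4G\kappa R$.

*(c) The general case.* Let $c:=\min\{c'/2,c''\}$. If no index is near, use (a). Otherwise let $k'$ and $l'$ be the first and last near indices. Apply (a) on $[k,k']$ and (b) on $[k',l']$. If $l'<l$, the next step contributes an error of at most $(G+c)G\tau$, and (a) applies on $[l'+1,l]$. Adding these estimates proves (10). □

The error in (10) does not grow with the length of the run. We also need a version with the drift removed. Define
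$$\phi(x):=f_P(x)+\langle v,x\rangle=\max_{p\in P}\{C(p)-\langle\Pi_Vg(p),x\rangle\},$$
so that $|\phi(x)-\phi(y)|\le G|\Pi_V(x-y)|$.

**Corollary 7.** *For each configuration there are $c,K>0$ such that every run with stepsizes at most $\tau$ satisfies*
$$\phi(x^l)+c\,|\Pi_V(x^l-x^k)|\le\phi(x^k)+K\tau.\tag{11}$$

*Proof.* The proof of Lemma 6 works for arbitrary numbers $C(p)$ and vectors $g(p)$. Replace $g(p)$ by $g(p)-v$. The new affine pieces are constant along $U$, and $v_Z=0$. Thus the points $x^i-(s_i-s_k)v$ form a run for the new data, with function values $\phi(x^i)$. Apply Lemma 6 and (8). □

From now on, $c$ and $K$ are valid in (10) and (11) for all configurations.

## 5. Convergence Analysis. Asymptotic Results

### 5.1. Arbitrary oracles

**Theorem 8.** *Consider Algorithm 3 with any selection rule, and suppose that $t_k\to0$ and $s_k\to\infty$. Then:*

*(i) The sequence $\{x^k\}$ converges to a point $\bar x$.*

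*(ii) With $S:=\{j:\bar x_j>0\}$, we have $f(\bar x)=\operatorname{val}(S)$. Every cluster point of the averages $s_k^{-1}\sum_{i<k}t_ip^i$ solves $LP(S,0)$.*

*(iii) Under (6), $|x^k-\bar x|\le K_1\tau_k$ for all large $k$, where $K_1$ depends only on the problem and on $\theta$.*

*Proof.* By Lemma 6, $\limsup_lf(x^l)\le f(x^k)+K\sup_{i\ge k}t_i$ for every $k$. Since $f(x^k)\ge f^*$, the values converge. A second use of (10) shows that $\{x^k\}$ is a Cauchy sequence, which proves (i).

For large $i$ we have $p^i\in Q(\bar x)$ and $x_S^{i+1}-x_S^i=t_ig_S(p^i)$. Sum over $i$ and divide by $s_k$. Every cluster point $\bar p$ of the averages then satisfies $\bar p\in\operatorname{conv}Q(\bar x)$ and $g_S(\bar p)=0$. Lemma 2(i), with $y=\bar x$ and $v=0$, gives (ii).

For (iii), put $\delta_k:=|x^k-\bar x|$. Letting $l\to\infty$ in (10) gives $f(x^k)-f(\bar x)\ge c\delta_k-K\tau_k$. For large $k$ we have $S\subseteq J_k$, so $\delta_{k+1}\le|x^k+t_kg(p^k)-\bar x|$. By the subgradient inequality,
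$$\delta_{k+1}^2\le\delta_k^2-2t_k(c\delta_k-K\tau_k)+G^2t_k\tau_k.$$

Let $K_0:=(2K+G^2)/c$ and $K_1:=2(K_0+G)$. If $\delta_k\ge K_0\tau_k$, it follows that $\delta_{k+1}\le\delta_k-ct_k/2$. Otherwise $\delta_{k+1}\le(K_0+G)\tau_k\le K_1\tau_{k+1}$. The second case occurs infinitely often, because $s_k\to\infty$. For large $k$ the first case preserves the bound $\delta_k\le K_1\tau_k$, because $(K_1-c\theta/2)\tau_k\le K_1\tau_{k+1}$. □

### 5.2. Fair oracles

**Theorem 9.** *Suppose that (6) holds with $\tau_k\to0$, and that the selection rule is $w$-fair. Then, almost surely, the support $S$ of $\bar x$ satisfies*
$$\operatorname{val}(S\cup H)=\operatorname{val}(S)\qquad\text{for every }H\subseteq L\text{ with }|H|\le w.$$
*If $w\ge h+1$, then $\bar x$ solves (2) almost surely. In particular, this holds for the random rule when $b+r\ge h+1$.*

*Proof.* By fairness, almost surely there are arbitrarily late $H$-windows of every length, for every $H$ with $|H|\le w$. Fix such a trajectory. Apply Lemma 2 with $y=\bar x$, $P=Q(\bar x)$, $Z=L\setminus S$ and $v=0$.

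Suppose that some $H\subseteq Z$ with $|H|\le w$ cuts off $B$, and let $u$ satisfy (4). Take an $H$-window of length $N>4|u|K_1/\theta$, starting at a large index $i$. By (5), (7) and Theorem 8(iii),
$$N\theta\tau_i/2\le\langle u,x^{i+N}-x^i\rangle\le2|u|K_1\tau_i,$$
a contradiction.

So for every such $H$, some $p\in B$ satisfies $g_H(p)\le0$. This gives $\operatorname{val}(S\cup H)\ge f(\bar x)=\operatorname{val}(S)$, and the reverse inequality is clear. If $w\ge h+1$, Lemma 2(ii) shows that $Z$ does not cut off $B$. Hence $f^*=\operatorname{val}(L)\ge f(\bar x)$. □

## 6. Comparison with full dualization

We now show that, above the threshold, overlooked cuts change the whole trajectory only by a multiple of the stepsize. Constant stepsizes are allowed in this section.

### 6.1. Steepest descent curves

Given a configuration, let $F$ be the sum of $f_P$ and the indicator function of $D_Z$. We use the following facts from [Bre73, Thms. 3.1 and 3.2].

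- From each point of $D_Z$ there starts a unique Lipschitz curve $X$ with $\dot X\in-\partial F(X)$ almost everywhere.
- The distance between two such curves is nonincreasing.
- The right derivative $\dot X(s)$ is the element of least norm of $-\partial F(X(s))$. It is right-continuous, and its norm is nonincreasing.
- The derivative of $F(X(s))$ is $-|\dot X(s)|^2$ almost everywhere.

We call these the *curves of* $(P,Z)$. Their speed is at most $G$. The next lemma is a standard consequence; compare [STG20a].

**Lemma 10.** *There is an integer $m$ such that every curve of every configuration has at most $m$ pieces of constant velocity. After decreasing $c$ if necessary, every curve satisfies*
$$\phi(X(s))+c\,|\Pi_V(X(s)-X(0))|\le\phi(X(0))\qquad\text{for all }s\ge0.\tag{12}$$

*Proof.* The map $\partial F$ takes finitely many values, so there are finitely many possible velocities. A velocity used at times increasing to $s$ belongs to $-\partial F(X(s))$, by closedness of the graph. It therefore equals $\dot X(s)$ or has larger norm. Together with right-continuity, this shows that the velocity is constant on each interval of constant speed. The speed is nonincreasing, so the first assertion follows.

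Since $-\partial F\subseteq v+V$, we have $\Pi_U\dot X=v$. The derivative of $\phi(X)$ is thus $-|\Pi_V\dot X|^2$. Take $c$ no larger than any nonzero value of $|\Pi_V\dot X|$, and integrate. □

### 6.2. Leaving a wrong face

Let $(P,Z)$ have drift $v$. We call it *realizable* if there is $y\ge0$ with $P\subseteq Q(y)$ and $y_Z=0$. We call it *balanced* if some $\bar p\in\operatorname{conv}P$ satisfies $g_{L\setminus Z}(\bar p)=v_{L\setminus Z}$ and $g_Z(\bar p)\le0$.

**Lemma 11.** *Suppose that (6) holds and that the selection rule is $(h+1)$-fair. Let $(P,Z)$ be realizable and not balanced. For all $\Lambda,\varepsilon>0$ there is a constant $\Delta$ with the following property. For each $k$ and each $\tau\ge\tau_k$ there is a deterministic $l>k$ such that $s_l-s_k\le\Delta\tau$ and*
$$\Pr\big([k,l]\text{ has type }(P,Z)\ \text{ and }\ \phi(x^l)>\phi(x^k)-\Lambda\tau\ \big|\ \mathcal F_k\big)\le\varepsilon.$$

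*Proof.* Lemma 2 gives a set $H$ with $|H|\le h+1$ and a vector $u$ satisfying (4). Choose $N$ with $cN\theta\ge2|u|(2K+1)$, and let $N'$ and $q$ be as in Definition 4.

Consider an $H$-window of length $N$ starting at $i\ge N$, where $[i,i+N]$ has type $(P,Z)$. By (5), (7) and (8),
$$|u|\,|\Pi_V(x^{i+N}-x^i)|\ge N\theta\tau_i/2.$$
By (11), the window lowers $\phi$ by at least $(K+1)\tau_i$. Any later interval of the same type, however long, raises $\phi$ by at most $K\tau_i$.

For $\nu\ge1$, let $\xi_\nu$ be the indicator that the block of iterations $[k+\nu N',k+(\nu+1)N')$ contains an $H$-window of length $N$. Put
$$\lambda_\nu:=\tau_{k+(\nu+1)N'},\qquad\Delta':=\max\{4/(q^2\varepsilon),\ 2(K+\Lambda)/q\}.$$
Let $M$ be the least integer with $\Gamma:=\sum_{\nu=1}^M\lambda_\nu\ge\Delta'\tau$, and set $l:=k+(M+1)N'$. Then
$$s_l-s_k\le N'\Big(2\tau+\sum_{\nu=1}^{M-1}\lambda_\nu\Big)\le N'(2+\Delta')\tau=:\Delta\tau.$$

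Suppose that $[k,l]$ has type $(P,Z)$. Choose one window in each block that contains one, and charge to it the increase of $\phi$ up to the next chosen window, or up to $l$. This gives
$$\phi(x^l)\le\phi(x^k)+K\tau-\sum_{\nu=1}^M\lambda_\nu\xi_\nu.$$

Each $\xi_\nu$ has conditional mean at least $q$ at the start of its block. The martingale obtained by subtracting the conditional means from the last sum has variance at most $\sum\lambda_\nu^2\le\tau\Gamma$. By Chebyshev's inequality, the sum is below $q\Gamma/2$ with probability at most $4\tau/(q^2\Gamma)\le\varepsilon$. Finally, $q\Gamma/2\ge(K+\Lambda)\tau$. □

### 6.3. The tracking theorem

**Theorem 12.** *Suppose that (6) holds and that the selection rule is $(h+1)$-fair. Let $X$ be the curve of $(Q,L)$ starting at $x^0$, that is, the steepest descent curve of (2). For every $\varepsilon>0$ there are $K_\varepsilon$ and $\bar\tau>0$ such that, if $\tau_0\le\bar\tau$,*
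$$\Pr\Big(\sup_{k\ge0}|x^k-X(s_k)|\le K_\varepsilon\tau_0\Big)\ge1-\varepsilon.$$
*The constants depend only on the problem, $\theta$, $\varepsilon$, and the constants in Definition 4.*

*Proof.* For a configuration $(P,Z)$, let $X^k_l$ be the position at time $s_l-s_k$ of its curve starting at $x^k$. We prove the following statement by induction on $|P|+|Z|$.

> For every $\varepsilon>0$ there are $K_\varepsilon$ and $\bar\tau>0$ such that, for all $k$ and $\tau\in[\tau_k,\bar\tau]$, the following holds with conditional probability at least $1-\varepsilon$ given $\mathcal F_k$: whenever $[k,l]$ has type $(P,Z)$, we have $|x^l-X_l^k|\le K_\varepsilon\tau$.

The theorem is the case $(Q,L)$ with $k=0$. By conditioning on its value, any later stopping time may replace $k$ in this statement, with the same $\tau$. The same is true in Lemma 11.

If $|P|=1$ and $Z=\emptyset$, then $x^l=X^k_l$. Otherwise put $m':=m(2|P|+2|Z|+1)$. Let $K'$ and $\bar\tau$ be valid for all smaller configurations, with failure probability $\varepsilon/(3m')$. Put $R:=m'(K'+2G)$, and call an index $l\ge k$ *remote* if $\rho(X_l^k)>R\tau$.

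*Remote indices.* We claim that, with conditional probability at least $1-\varepsilon/3$,
$$|x^l-X^k_l|\le R\tau\quad\text{whenever $[k,l]$ has type $(P,Z)$ and $k,\dots,l-1$ are remote.}\tag{13}$$

Each slack is convex along each piece of the curve. Time can therefore be partitioned into at most $m'$ intervals, on each of which the set of slacks exceeding $R\tau$ is constant. This partition is determined by $x^k$.

Group the initial remote indices $l$ according to the interval containing $s_l-s_k$. For each group, choose a slack $\rho_\alpha$ exceeding $R\tau$ on its interval. On that interval the curve is also a curve of the smaller configuration obtained by deleting $\alpha$, since the two functions $F$ agree locally. Apply the induction hypothesis to this configuration at the first index of the group, which is a stopping time. All these applications succeed with probability at least $1-\varepsilon/3$.

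Assume that they do, and consider only indices $l$ for which $[k,l]$ has type $(P,Z)$. Suppose that the error $|x^l-X_l^k|$ at the start of the $\nu$-th group is $\eta\le(\nu-1)(K'+2G)\tau$. We show by induction on $l$ that it is at most $\eta+K'\tau$ throughout the group.

One iteration adds at most $2G\tau$ to the error. So at the next index $l$ of the group, the error is at most $\eta+(K'+2G)\tau\le R\tau$, and thus $\rho_\alpha(x^l)>0$. Hence the group up to $l$ has the smaller type. It follows that $x^l$ is within $K'\tau$ of the smaller configuration's curve issued from the first iterate of the group. That curve is within $\eta$ of $X_l^k$, by nonexpansiveness. This completes the induction on $l$.

At the first index after the group, the error is at most $\nu(K'+2G)\tau$. Induction on $\nu$ proves (13).

Now let $\sigma$ be the first index that is not remote. It remains to treat $l\ge\sigma$, when $\sigma$ is finite, (13) holds, and $[k,l]$ has type $(P,Z)$. In that case
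$$\rho(x^\sigma)\le2R\tau\qquad\text{and}\qquad|X^k_l-X^\sigma_l|\le R\tau.$$
So it suffices to bound $|x^l-X_l^\sigma|$ by a constant times $\tau$.

*The balanced case.* Let $\bar p$ be as in the definition. For $z\in D_Z$, the value $\phi(z)$ exceeds
$$f_{\bar p}(z)+\langle v,z\rangle=C(\bar p)-\sum_{j\in Z}g_j(\bar p)z_j$$
by an amount between $0$ and $2G\rho(z)$. Hence
$$C(\bar p)\le\phi(z)\le C(\bar p)+(n+2)G\rho(z).$$
So $\phi$ can fall below $\phi(x^\sigma)$ by at most $2(n+2)GR\tau$. By (11) and (12), the $V$-components of $x^l-x^\sigma$ and $X^\sigma_l-x^\sigma$ have norm at most $(2(n+2)GR+K)\tau/c$. Their $U$-components are both $(s_l-s_\sigma)v$. This gives the required bound.

*The unbalanced case.* Consider the maximum of the functions $(f(y)-f_p(y))/(2G)$, $p\in P$, and $y_j$, $j\in Z$. It is polyhedral and nonnegative, so it attains its minimum over $y\ge0$. Its value at $x^\sigma$ is $\rho(x^\sigma)\le2R\tau$. If $(P,Z)$ is not realizable, the minimum is positive, and decreasing $\bar\tau$ rules this situation out.

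Suppose then that $(P,Z)$ is realizable. Apply Lemma 11 at $\sigma$, with $\Lambda:=3G\kappa R+1$ and failure probability $\varepsilon/3$, and let $\sigma'$ be the resulting index. For $\sigma\le l\le\sigma'$, the bound on speeds gives $|x^l-X^\sigma_l|\le2G\Delta\tau$.

For $l>\sigma'$, outside the failure event we have $\phi(x^{\sigma'})\le\phi(x^\sigma)-\Lambda\tau$. On the other hand, by (9), every $z\in D_Z$ with $\rho(z)\le R\tau$ satisfies
$$\phi(z)\ge\phi(x^\sigma)-3G\kappa R\tau.$$
By (12), the curve starting at $x^{\sigma'}$ never reaches such a point. All indices are therefore remote for this curve. Applying (13) at $\sigma'$ gives $|x^l-X_l^{\sigma'}|\le R\tau$, and so $|x^l-X^\sigma_l|\le(R+2G\Delta)\tau$.

The three failure probabilities add up to at most $\varepsilon$. □

Since $f$ is bounded below on the orthant, the last piece of $X$ has zero velocity. So $X$ reaches a solution $x^*$ of (2) at a finite time $s^*$. With a constant stepsize $t\le\bar\tau$, Theorem 12 gives, with probability at least $1-\varepsilon$,
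$$|x^k-x^*|\le K_\varepsilon t\qquad\text{for all }k\ge s^*/t.$$
Neither $x^*$ nor $s^*$ depends on the selection rule. They are the same as for the method that dualizes every violated cut.

## 7. Sharpness of the threshold

### 7.1. One cut too few

**Theorem 13.** *Let $b\ge1$, $r\ge0$, $a\ge0$ and $\theta\in(0,1]$ be given, and put $d:=b+r+1$. There are a problem (1) with $Q\subseteq\{0,1\}^d$, $d+1$ cuts and $h=b+r$, and a starting point $x^0$, with the following property. For every selection rule, every choice of maximizers, and all stepsizes satisfying (6) with $\tau_0<1$,*
$$f(x^k)\ge f(x^0)>f^*\qquad\text{for all }k.$$

*Proof.* Put $w:=b+r$. Choose an integer $m$ with $(m-1)\theta\ge w+a+3$, and let $M:=dm-1$. Write $\Sigma(p):=\sum_jp_j$, and index the cuts by $0,\dots,d$. Define
$$Q:=\{0,e_1,\dots,e_d\},\qquad C(p)=g_0(p):=M-(M+1)\Sigma(p),$$
$$g_j(p):=m(1-\Sigma(p))-p_j\qquad(1\le j\le d).$$

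The points $e_j$ are feasible. Adding cuts $1,\dots,d$ gives $\Sigma(p)\ge dm/(dm+1)$, so $f^*\le-1/(dm+1)$. The solution set of $LP(\{0\},0)$ is a simplex of dimension $d-1$. By Remark 1, $h=d-1=w$.

Start at $x^0:=(1,0,\dots,0)$, and write $z:=x_0-1$. The pieces of $f$ are
$$f_0(x)=-Mz-m\sum_{j\ge1}x_j,\qquad f_{e_j}(x)=z+x_j.$$
In particular, $f(x^0)=0$.

Call an index $k$ *quiet* if $z^k\ge-\tau_{k-1}$ and $x_j^i=0$ for all $j\ge1$ and all $i\ge0$ in $[k-a,k]$. Here $\tau_{-1}:=\tau_0$. At a quiet index we have $x_0^k>0$, $z^k\ge-2\tau_k$ and $f(x^k)\ge0$. The index $0$ is quiet. It suffices to show that each quiet index $k$ is followed by another, with $f\ge0$ in between.

If $p^k=e_j$, then $z^k\ge0$ and $z^{k+1}=z^k-t_k$. No multiplier increases, so $k+1$ is quiet.

If $p^k=0$, then $\hat J_k$ contains at most $r$ of the cuts $1,\dots,d$, and $J_k$ contains at most $w$. These receive the multiplier $mt_k$. Moreover,
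$$z^{k+1}=z^k+(wm+m-1)t_k\ge w(mt_k+\tau_k)+(a+1)\tau_k.$$

As long as $z>0$, we have $f>0$, and every maximizer is an $e_j$ for which $x_j$ is largest among $x_1,\dots,x_d$. Such an iteration $i$ lowers $z$ by $t_i$, lowers $x_j$ by $t_i$ or to zero, and changes nothing else. Each positive $x_j$ is brought to zero by stepsizes totalling at most $mt_k+\tau_k$. Since $s_i\to\infty$, all of $x_1,\dots,x_d$ eventually vanish, and at that moment $z\ge(a+1)\tau_k$. After $a$ further iterations $z$ is still positive, and the index is quiet. □

**Corollary 14.** *Fix $d,b,r,a$ and stepsizes satisfying (6), with $\tau_0<1$ and $\tau_k\to0$. Algorithm 3 with the random rule converges almost surely to a solution of (2), for every problem (1) in $\mathbb R^d$ and every starting point, if and only if $b+r\ge d$.*

*Proof.* For nonconstant $C$, sufficiency follows from Remark 1 and Theorem 9. For constant $C$ it follows from Theorem 8(ii). If $b+r<d$, embed the problem of Theorem 13 in $\mathbb R^d$. □

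### 7.2. Two further examples

The first example shows that fairness cannot be replaced by choosing the most violated cuts. The idea of hiding the useful cut behind more violated ones comes from [BS04, Remark 1]. Here it works even though the oracle skips the cuts already dualized.

*Example 15.* Take $w$, $M$ and the stepsizes as in Theorem 13, and let $Q:=\{0,1\}$, so that $h=0$. Put
$$C(p)=g_0(p):=M-(M+1)p,\qquad g_j(p):=2-3p\ \ (1\le j\le w),\qquad g_{w+1}(p):=1-p.$$
Start at $(1,0,\dots,0)$, and let the oracle return the $b$ most violated cuts outside $\hat J_k$. At a quiet index, at least $b$ of the cuts $1,\dots,w$ lie outside $\hat J_k$, so cut $w+1$ is not selected. While $z>0$, the maximizer is $p=1$, which violates no cut and lowers every positive multiplier. The argument of Theorem 13 gives $f(x^k)\ge0$ for all $k$, whereas $f^*=-1$.

The second example shows that the loss can be arbitrarily large, even for a trivial covering problem started at zero.

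*Example 16.* Let $a=0$, $w:=b+r$ and $n\ge3w$. Partition $3n$ elements into triples $T_1,\dots,T_n$, and put
$$Q:=\{p\in\{0,1\}^{3n}:\Sigma(p)\ge3w\},\qquad C(p):=-\Sigma(p),\qquad g_j(p):=1-\sum_{i\in T_j}p_i.$$
There is no duality gap, and $f^*=-n$. Let $x^0=0$, $t_k<1$ and $t_{k+1}\ge t_k/2$.

By induction, at most $w$ entries of $x^k$ are positive, and each equals $t_{k-1}$. Indeed, every maximizer then has exactly $3w$ elements and contains all triples with positive multipliers. For these triples $g_j(p^k)=-2$, so their multipliers vanish at once. At most $w$ others become positive, with value $t_k$. Hence, for every selection rule,
$$f(x^k)=-3w+2\sum_jx_j^k\ge-3w.$$

## 8. Concluding Remarks

For affine problems over a finite set, the subgradient version of Relax-and-Cut is a descent method up to an error of the order of one stepsize, whatever the oracle does. With regular vanishing stepsizes, this has three consequences for the management of cuts.

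- Randomly drawn cuts give the full Lagrangian bound almost surely once $b+r\ge h+1$. This number is at most $d$ for nonconstant costs and equals one for generic costs, however large $n$ is.
- A place in the reserve counts as much as one more cut per iteration. A fixed grace period does not lower the worst-case threshold.
- Choosing the most violated cuts can fail on problems where a single random cut succeeds.

The threshold is sharp in the worst case, and particular problems may need fewer cuts. Our constants depend on the problem and may be very large, so the results are not polynomial complexity bounds. Fairness also requires an oracle that is able to produce every violated cut. For a heuristic that is confined to a subfamily and fair within it, the results apply to that subfamily. We leave open whether a similar threshold holds for infinite $Q$, as in semidefinite relaxations.
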